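# Rough activation functions and the width of over-parametrized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson, Damle, and Townsend showed that on $n$ unit vectors, the Gram matrix $\widehat H$ of a random hidden layer retains half the smallest eigenvalue of its infinite width limit $H$ once the width is of order $n\log n/\lambda_{\min}(H)$. They then sought activation functions that make this bound small. We determine, up to a logarithm, how small the width can be made. First, for weights uniform on $\mathbb S^{d-1}$ with $d\ge3$ fixed, we construct a Lipschitz activation function for which $O(n\log n)$ neurons give $H/2\preceq\widehat H\preceq3H/2$ with high probability on any given $n$ distinct points, however close together. Second, we show that every non-polynomial activation function that is smooth off a closed null set needs $\Omega(n^{(d-2)/2})$ neurons to achieve $\widehat H\succeq H/2$ on worst-case data. For ReLU and the Wendland activations, no function of $n$ and $d$ suffices. Lastly, for Gaussian weights the lower bound becomes exponential in $n$, while an explicit Hölder continuous activation achieves $\widehat H\succeq H/2$ with $O(n\log^{1+\epsilon}n)$ neurons, uniformly in the dimension.

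## 1. Introduction

When the hidden weights of a two-layer network are random and frozen, training amounts to solving an under-determined linear system. Benson, Damle, and Townsend [5] analyzed this system by comparing its Gram matrix $\widehat H$ with the infinite width limit $H$. For $n$ data points, their comparison holds at a width of order $n\log n/\lambda_{\min}(H)$. They exhibited eight points on which $H$ is singular for ReLU, and they proposed activation functions derived from Wendland kernels, for which $H$ is positive definite on all distinct points. This raises a design question: how far can a better activation function reduce the width?

Enlarging $\lambda_{\min}(H)$ cannot answer it. For any fixed continuous activation function, this eigenvalue tends to zero when two data points approach each other. Later bounds for arbitrary data also depend on the separation. Panigrahi, Shetty, and Goyal [14] related the smallest eigenvalue of the tangent kernel to the smoothness of the activation. For Gaussian weights and non-polynomial activations that are positively homogeneous of degree $p$, Becchetti, Russo, and Skorupinski [4] obtain full rank at width $O(n/\theta)$, where $\theta$ is the least angle between the lines through the data. They control the smallest eigenvalue at width $n/\theta^{2p+1}$, up to logarithms, and show that three points can force ReLU to use $\Omega(1/\theta)$ neurons. Nearly linear widths are known under distributional assumptions on the data [6, 13].

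In this paper, we show that one activation function can remove the dependence on the data altogether. Our criterion is the matrix inequality $\widehat H\succeq H/2$, which the width in [5] also guarantees (see Section 2). It says that the finite network fits every label vector with at most twice the squared norm needed by the infinite one.

In Section 3, we first show that the familiar activation functions are unsuitable. In fixed dimension $d\ge3$, a non-polynomial activation that is smooth off a closed null set needs $\Omega(n^{(d-2)/2})$ neurons on some tightly clustered data. This is superlinear when $d\ge5$. If the activation has even one singularity in $(-1,1)$, then no data-independent width exists for large $n$. We then construct Lipschitz activation functions that oscillate at every scale. In Section 4, we prove that in the model of [5] they need only $O(n\log n)$ neurons, with a constant that depends on $d$ and the activation. Since $n$ neurons are necessary whenever $H$ is non-singular, only the logarithm is left to improve. Appendix A treats Gaussian weights, where the bounds do not depend on $d$ and the good activation is an explicit Weierstrass function.

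Our upper bounds pass through leverage scores, a standard tool for random features [2, 3, 15]. That literature usually fixes the kernel and adds a ridge parameter, and it reduces the number of features by reweighting the samples or by sketching [1, 2]. The closest result is that of Erdélyi, Musco, and Musco [8], whose separation-free leverage bounds apply to Fourier features of one-dimensional data and are used with a modified sampling distribution. Here there is no ridge, and the neurons are independent, equally weighted, and drawn from the standard distribution. On the negative side, Cheng et al. [7] showed that Fourier features for the Laplacian kernel fail to preserve the kernel distance between two nearby points. Our lower bound covers all non-polynomial piecewise smooth activations at once, including analytic ones.

## 2. A two-layer network with random weights

Let $d\ge3$ and $n\ge2$, and let $x_1,\ldots,x_n\in\mathbb S^{d-1}$ be distinct. We write $X$ both for this set and for the matrix with these columns, and we put $q=\min_{i\ne j}\|x_i-x_j\|_2$. For a continuous activation function $\gamma$, the network is
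$$x\mapsto m^{-1/2}\gamma(x^TW)\alpha,$$
where the columns $w_1,\ldots,w_m$ of $W$ are independent and uniform on $\mathbb S^{d-1}$. Only $\alpha$ is trained. With $z(w)=\gamma(X^Tw)\in\mathbb R^n$, the two matrices of interest are
$$\widehat H=\frac1m\sum_{i=1}^m z(w_i)z(w_i)^T,\qquad H=\mathbb E_w\big[z(w)z(w)^T\big].$$

### 2.1. Infinite width limit

Let $\nu=(d-2)/2$, and let $\mu$ be the distribution of one coordinate of $w$. Its orthonormal polynomials $p_k$ are positive multiples of the ultraspherical polynomials $C_k^{(\nu)}$. Let $Y_{kl}$, $1\le l\le N_k$, be a real orthonormal basis of the spherical harmonics of degree $k$, where $N_k=O((k+1)^{d-2})$. The addition formula reads
$$p_k(x^Tw)=N_k^{-1/2}\sum_l Y_{kl}(x)Y_{kl}(w).$$
Hence, if $\gamma=\sum_k a_kp_k$ in $L^2(\mu)$, then
$$v^THv=\sum_{k\ge0}\frac{a_k^2}{N_k}\sum_l\Big(\sum_i v_iY_{kl}(x_i)\Big)^2.\tag{2.1}$$

### 2.2. Finite width

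**Definition 2.1.** The *uniform width* $m_\gamma(n)$ is the least $m$ such that $\Pr\{\widehat H\succeq H/2\}\ge1/2$ for every set of $n$ distinct points on $\mathbb S^{d-1}$. It is infinite if there is no such $m$.

When $\widehat H$ is invertible, the least-norm last layer that fits labels $y$ has squared norm $y^T\widehat H^{-1}y$. Thus, for $H\succ0$, the event in Definition 2.1 occurs exactly when every $y$ can be fitted with $\|\alpha\|_2^2\le2y^TH^{-1}y$. It implies $\lambda_{\min}(\widehat H)\ge\lambda_{\min}(H)/2$, and it requires $m\ge n$.

We use the following form of the matrix Chernoff bound [17, Thm. 5.1.1].

**Lemma 2.2.** *Let $u_1,\ldots,u_m\in\mathbb R^n$ be independent copies of $u$, where $\|u\|_2^2\le B$ and $\mathbb E[uu^T]\succeq aI$. Let $S=m^{-1}\sum_i u_iu_i^T$ and $0<\epsilon<1$. Then*
$$\Pr\{\lambda_{\min}(S)\le(1-\epsilon)a\}\le ne^{-\epsilon^2am/(2B)}.$$
*If $\mathbb E[uu^T]=I$, then also $\Pr\{\lambda_{\max}(S)\ge1+\epsilon\}\le ne^{-\epsilon^2m/(3B)}$.*

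For $u=H^{-1/2}z(w)$, the quantity to bound is the *leverage score*
$$\tau(w)=z(w)^TH^{-1}z(w)=\max_{v\ne0}\frac{(v^Tz(w))^2}{v^THv}.\tag{2.2}$$
The estimate $\tau(w)\le n\|\gamma\|_\infty^2/\lambda_{\min}(H)$ gives the width in [5]. On the other hand, $\mathbb E_w[\tau(w)]=n$. We therefore want an activation function whose leverage scores never exceed a constant times their mean, on any data set.

## 3. Activation functions and their uniform widths

### 3.1. Failure of piecewise smooth activation functions

We call a continuous function *almost everywhere smooth* if it is $C^\infty$ outside a closed set of measure zero. This includes ReLU, swish, tanh, sinusoids, and the Wendland activations. The data that defeat these functions are equally spaced points on a short arc.

Factoring the generating function of $C_k^{(\nu)}(\cos\theta)$ as $(1-te^{i\theta})^{-\nu}(1-te^{-i\theta})^{-\nu}$ gives
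$$\frac{p_k(\cos\theta)}{p_k(1)}=\sum_{\ell\in\mathbb Z}\pi_k(\ell)e^{i\ell\theta},\qquad \pi_k(k-2j)=\frac{(\nu)_j(\nu)_{k-j}}{j!\,(k-j)!\,C_k^{(\nu)}(1)}\quad(0\le j\le k).$$
Here $(\nu)_j$ is the rising factorial, and $\pi_k$ vanishes at all other integers. For an integer $r\ge1$, put
$$Q(\ell)=\prod_{b=1}^{r-1}(\ell^2-b^2),\qquad V(\ell)=\ell Q(\ell)=\prod_{|b|<r}(\ell-b).$$

**Lemma 3.1.** *For every $k\ge0$,*
$$\sum_{|\ell|\ge r}\pi_k(\ell)Q(\ell)^2\big(k(k+2\nu)-\ell^2\big)\le\frac{4\nu}{r}\sum_\ell\pi_k(\ell)V(\ell)^2.$$

*Proof.* Let $U(\ell)=(k-\ell)(k+\ell+2\nu)$ and $D(\ell)=(k+\ell)(k-\ell+2\nu)$. The formula for $\pi_k$ gives
$$\pi_k(\ell)U(\ell)=\pi_k(\ell+2)D(\ell+2)\qquad(\ell\in\mathbb Z).$$
Set $\Omega(\ell)=\ell Q(\ell)^2$ for $\ell\ge r$, and $\Omega(\ell)=0$ otherwise. Since $D(\ell)-U(\ell)=4\nu\ell$, shifting the index of summation yields
$$\sum_{\ell\ge r}\pi_k(\ell)D(\ell)\big(\Omega(\ell)-\Omega(\ell-2)\big)=4\nu\sum_{\ell\ge r}\pi_k(\ell)V(\ell)^2.$$
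For $\ell\ge r$, we have $V(\ell-1)/V(\ell)=(\ell-r)/(\ell+r-1)$ and $0\le Q(\ell-1)\le Q(\ell)$. As $\Omega$ is non-decreasing,
$$\Omega(\ell)-\Omega(\ell-2)\ge\Omega(\ell)-\Omega(\ell-1)\ge\frac{(2r-1)\ell}{\ell+r-1}Q(\ell)^2\ge rQ(\ell)^2.$$
Finally, $D(\ell)\ge k(k+2\nu)-\ell^2\ge0$ for $0\le\ell\le k$. Negative $\ell$ are handled by symmetry. ∎

**Theorem 3.2.** *Let $d\ge3$, and let $\gamma\colon[-1,1]\to\mathbb R$ be almost everywhere smooth and not a polynomial. Then, for $n\ge2$,*
$$m_\gamma(n)\ge\frac14\left(1+\frac{n-1}{64(d-2)}\right)^{(d-2)/2}.$$
*If, in addition, $\gamma\notin C^\infty(-1,1)$, then $m_\gamma(n)=\infty$ for all sufficiently large $n$.*

*Proof.* Let $r=\lfloor n/2\rfloor$. The inequality $\widehat H\succeq H/2$ passes to principal submatrices, so it suffices to use $2r$ points. For small $h>0$ and $0\le j<2r$, define the points $x_j$ and real numbers $v_j$ by
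$$x_j=(\cos jh,-\sin jh,0,\ldots,0),\qquad \sum_jv_j\zeta^j=h^{1-2r}\prod_{|b|<r}(\zeta-e^{ibh}).$$
Write the first two coordinates of $w$ as $(\rho\cos\varphi,\rho\sin\varphi)$, and let
$$f_h(w)=v^Tz(w)=\sum_jv_j\gamma\big(\rho\cos(\varphi+jh)\big).$$
With $\|f\|^2=\mathbb E_w|f|^2$, we have $v^THv=\|f_h\|^2$ and $v^T\widehat Hv=m^{-1}\sum_if_h(w_i)^2$.

Decompose $\gamma(\rho\cos\varphi)=\sum_{k,\ell}F_{k\ell}$ orthogonally, where $F_{k\ell}$ is a spherical harmonic of degree $k$ with $\partial_\varphi F_{k\ell}=i\ell F_{k\ell}$. By the addition formula, the inner product of the degree $k$ part with its rotation through $\theta$ is $a_k^2p_k(\cos\theta)/p_k(1)$. Hence $\|F_{k\ell}\|^2=a_k^2\pi_k(\ell)$. Moreover,
$$f_h=\sum_{k,\ell}V_h(\ell)F_{k\ell},\qquad V_h(\ell)=\prod_{|b|<r}\frac{e^{i\ell h}-e^{ibh}}h,$$
where $|V_h|\le|V|$ and $V_h\to i^{2r-1}V$ pointwise as $h\to0$. There are two cases, according to the value of
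$$E_r=\sum_{k,\ell}V(\ell)^2\|F_{k\ell}\|^2.$$

*Case 1: $E_r=\infty$.* Fatou's lemma gives $\|f_h\|\to\infty$. However, $f_h$ is obtained from $\gamma(\rho\cos\varphi)$ by applying $2r-1$ operators, each a difference quotient in $\varphi$ plus a bounded multiple of the identity. Thus $f_h(w)$ stays bounded whenever $\gamma$ is smooth near $\rho\cos\varphi$, which holds almost surely. For every fixed $m$, it follows that $\Pr\{v^T\widehat Hv\ge v^THv/2\}\to0$. Therefore $m_\gamma(n)=\infty$.

*Case 2: $E_r<\infty$.* By dominated convergence, $f_h$ tends in $L^2$ to $f=i^{2r-1}\sum V(\ell)F_{k\ell}$. We have $f\ne0$, since $a_k\neq0$ for some $k\ge r$ and $\pi_k(k)>0$. Consider the finite sums
$$g=\sum_{k\le K}\sum_{|\ell|\ge r}Q(\ell)F_{k\ell}.$$
The vector field $\partial_\varphi$ has length $\rho$, so $|\partial_\varphi g|\le\rho|\nabla g|$, where $\nabla$ is the spherical gradient. Harmonics of degree $k$ have Laplace eigenvalue $k(k+2\nu)$. Lemma 3.1 therefore gives
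$$\mathbb E_w\big[(\rho^{-2}-1)|\partial_\varphi g|^2\big]\le\|\nabla g\|^2-\|\partial_\varphi g\|^2\le\frac{4\nu}r\|\partial_\varphi g\|^2.$$
At most $1/16$ of the squared norm of $\partial_\varphi g$ thus lies outside the set
$$A=\{w:\rho^{-2}-1\le64\nu/r\}.$$
Since $\partial_\varphi g\to\pm f$ in $L^2$ as $K\to\infty$, the same holds for $f$. For small $h$, we conclude that $\mathbb E_w[f_h^2\mathbf 1_{A^c}]\le\|f_h\|^2/8$ and $\|f_h\|>0$.

If $\widehat H\succeq H/2$, then either some $w_i$ lies in $A$, or the sample mean of $f_h^2\mathbf 1_{A^c}$ is at least $\|f_h\|^2/2$. By Markov's inequality,
$$\Pr\{\widehat H\succeq H/2\}\le m\Pr(A)+\tfrac14.$$
Since $\Pr\{1-\rho^2\le t\}=t^\nu$ for $0\le t\le1$, we have $\Pr(A)=(1+r/(64\nu))^{-\nu}$. The stated bound follows from $r\ge(n-1)/2$.

For the last assertion, suppose that $E_r<\infty$ for every $r$. Then, for almost every $\rho$, the continuous function $\varphi\mapsto\gamma(\rho\cos\varphi)$ has Fourier coefficients that decay faster than any power. Hence $\gamma$ is smooth on $(-\rho,\rho)$, and so on $(-1,1)$. If $\gamma\notin C^\infty(-1,1)$, Case 1 must therefore occur for some $r$, and $m_\gamma(n)=\infty$ for all $n\ge2r$. ∎

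ReLU and the two Wendland activations tested in [5] are not $C^\infty$ at the origin, so their uniform widths are eventually infinite. Swish is covered by the first assertion.

**Remark 1.** The same data restrict the smallest eigenvalue directly. Since $\|v\|_2\ge h^{1-2r}$, at any fixed width we have $\lambda_{\min}(\widehat H)=O(h^{4r-2})$ almost surely as $h\to0$. For an almost everywhere smooth activation, a data-independent width therefore cannot guarantee $\lambda_{\min}(\widehat H)\ge c(n,d)q^p$ with an exponent $p$ independent of $n$.

### 3.2. Rough activation functions

In both cases of Theorem 3.2, most of $v^THv$ comes from rare weights. To prevent this, we construct an activation whose oscillation at each scale is, at every point, at most a constant times its average size.

Fix $d\ge3$, an exponent $1<s<2$, a function $\gamma_0\in C^\infty(\mathbb R)$, and $\eta>0$. Through Section 4, the positive constants $c$ and $C$ depend only on these choices. We say that $f\colon\mathbb S^{d-1}\to\mathbb R$ has an *$s$-expansion* if $f=\sum_{j\ge0}f_j$ on the sphere, where $f_j\in C^\infty(\mathbb R^d)$ and
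$$\|\partial^\beta f_j\|_\infty\le C_\beta2^{j(|\beta|-s)}\quad\text{for all multi-indices }\beta.\tag{3.1}$$

#### 3.2.1. The activation functions

We need every coefficient $a_k$ to be large despite the pointwise bounds (3.1). The idea of maximizing over signs and then taking an arctangent is from Nazarov's solution of the coefficient problem [12]. We apply it to all scales at once.

**Proposition 3.3.** *There is a function $\gamma=\sum_ka_kp_k$ on $[-1,1]$ such that:*

1. *$\gamma-\gamma_0$ is bounded by $\eta$ and is $\eta$-Lipschitz;*
2. *$x\mapsto\gamma(x^Tw)$ has an $s$-expansion with constants independent of $w\in\mathbb S^{d-1}$;*
3. *$|a_k|\ge c(k+1)^{-s-1/2}$ for every $k\ge0$.*

*Proof.* Let $I=[-1/2,1/2]$ and $r_j=1-2^{-j-1}$. Given measurable functions $F_j$ supported in $I$ with $|F_j|\le\pi/2$, define
$$\psi_j=\sum_kr_j^k\langle F_j,p_k\rangle_\mu\,p_k,\qquad \psi=\sum_{j\ge0}2^{-js}\psi_j.$$
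We first establish the regularity of $\psi$, and then choose the $F_j$.

For unit $x$, we have $\psi_j(x^Tw)=u_j(r_jx)$, where $u_j$ is the Poisson integral of $\xi\mapsto F_j(\xi^Tw)$ in the unit ball. This harmonic function is bounded by $\pi/2$. If $\|x\|_2\le1+2^{-j-2}$, then $\|r_jx\|_2\le1-2^{-j-2}$, so interior estimates bound the derivatives of $u_j(r_jx)$ by $C_\beta2^{j|\beta|}$. Multiplying by a radial cutoff at scale $2^{-j}$ shows that $\psi(x^Tw)$ has an $s$-expansion.

Since $s>1$, the function $\theta\mapsto\psi(\cos\theta)$ is Lipschitz. Hence $\psi$ is Lipschitz on $[-3/4,3/4]$. When $|x^Tw|\ge3/4$, the point $r_jx$ is at distance at least $1/6$ from the support of the boundary data. Differentiating the Poisson kernel then bounds $\partial_\theta^2[\psi_j(\cos\theta)]$ uniformly in $j$ for $|\cos\theta|\ge3/4$. The first derivative vanishes at $0$ and $\pi$ by symmetry, so it is $O(|\sin\theta|)$. Thus $|\psi_j'(t)|\le C$ for $3/4\le|t|<1$.

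Consequently, $\psi$ is bounded by some $C_0$ and is $C_0$-Lipschitz, whatever the $F_j$ are. With $\eta'=\eta/C_0$, the function $\gamma=\gamma_0+\eta'\psi$ has properties 1 and 2. Its coefficients satisfy
$$\frac{a_k}{\eta'}=e_k+\sum_j2^{-js}r_j^k\langle F_j,p_k\rangle_\mu,\qquad e_k=\frac{\langle\gamma_0,p_k\rangle_\mu}{\eta'}.\tag{3.2}$$

Now fix $K$, and put $b_k=(k+1)^{s-1/2}$. For signs $\varepsilon_0,\ldots,\varepsilon_K$, let
$$h_j=2^{-js}\sum_{k\le K}\varepsilon_kb_kr_j^kp_k.$$
For all $j$, $K$, and choices of signs,
$$\|h_j\|_{L^2(\mu)}^2\le4^{-js}\sum_{k\ge0}(k+1)^{2s-1}e^{-k2^{-j}}\le C_1.$$
Let $\Phi(t)=\int_0^t\arctan u\,du$, and choose the signs to maximize
$$J(\varepsilon)=\sum_{k\le K}\varepsilon_kb_ke_k+\sum_{j\ge0}\int_I\Phi(h_j)\,d\mu.$$
The series converges because $0\le\Phi(t)\le t^2/2$ and $h_j=O(2^{-js})$ for fixed $K$. Set $F_j=\mathbf 1_I\arctan h_j$.

Reversing $\varepsilon_k$ replaces $h_j$ by $\tilde h_j=h_j-2\varepsilon_kb_k2^{-js}r_j^kp_k$ and does not increase $J$. Since $\Phi''(t)=1/(1+t^2)$, Taylor's theorem and (3.2) give
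$$0\ge-2\varepsilon_kb_k\frac{a_k}{\eta'}+2b_k^2\sum_j4^{-js}r_j^{2k}\int_I\frac{p_k^2}{1+h_j^2+\tilde h_j^2}\,d\mu.$$
Keep only the term with $2^j\le k+1<2^{j+1}$, for which $r_j^{2k}\ge1/16$. By the Cauchy–Schwarz inequality,
$$\frac{|a_k|}{\eta'}\ge\frac{(k+1)^{-s-1/2}}{16(1+2C_1)}\Big(\int_I|p_k|\,d\mu\Big)^2.$$
Darboux's formula [16, Thm. 8.21.8] states that
$$p_k(\cos\theta)=c_\nu(\sin\theta)^{-\nu}\cos\big((k+\nu)\theta-\nu\pi/2\big)+o(1)$$
uniformly on compact subsets of $(0,\pi)$, with $c_\nu>0$. Hence $\inf_k\int_I|p_k|\,d\mu>0$. This proves property 3 for $k\le K$, with $c$ independent of $K$.

Finally, let $K\to\infty$ along a subsequence on which every $F_j$ converges weak-star in $L^\infty(\mu)$. The limits are supported in $I$ and bounded by $\pi/2$. Each coefficient (3.2) converges by dominated convergence, so the limits define a function with all three properties. ∎

#### 3.2.2. The features on a finite data set

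Let $\|g\|_{(t)}$ denote the $L^2$ Sobolev norm of order $t$ on $\mathbb R^d$, and put $\sigma=s+d/2$. The trace theorem [11] states that restriction to the sphere is bounded from order $\sigma$ to order $\sigma-1/2$. In terms of spherical harmonic coefficients,
$$\sum_{k,l}(k+1)^{2s+d-1}\,\widehat g_{kl}^{\,2}\le C\|g\|_{(\sigma)}^2.$$
For the activation in Proposition 3.3, $N_k/a_k^2\le C(k+1)^{2s+d-1}$. So (2.1) and the Cauchy–Schwarz inequality give
$$\Big(\sum_iv_ig(x_i)\Big)^2\le C\|g\|_{(\sigma)}^2\,v^THv,\qquad g\in C_c^\infty(\mathbb R^d).\tag{3.3}$$

A feature $\gamma(x^Tw)$ is too rough to be used as $g$, but only its values on $X$ matter. We exploit the fact that $n$ points have only $O(n)$ significant pairs of location and scale. This principle is familiar from net-trees [10] and from fitting smooth functions to data [9].

Choose nested sets $X_0\subseteq X_1\subseteq\cdots\subseteq X$, where $X_j$ is a maximal subset with pairwise distances at least $2^{-j}$. Every data point is at distance less than $2^{-j}$ from $X_j$. Put $X_j=\emptyset$ for $j<0$.

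**Lemma 3.4.** *If $f$ has an $s$-expansion, then there is $g\in C_c^\infty(\mathbb R^d)$ with $g=f$ on $X$ and $\|g\|_{(\sigma)}^2\le Cn$. The constant depends only on $d$, $s$, and the constants in (3.1).*

*Proof.* Call $(x,j)$ a *node* if $x\in X_j$. An *atom* at this node is a smooth function that is supported in the ball $B(x,2^{1-j})$ and obeys (3.1), possibly with larger fixed constants. We show that $f$ agrees on $X$ with a sum of $O(n)$ atoms.

Fix $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on the unit ball, and let $\chi_{x,j}=\chi(2^j(\cdot-x))$. Order $X_j$, and define
$$\theta_{x,j}=\chi_{x,j}\prod_{x'\in X_j,\ x'<x}(1-\chi_{x',j}).$$
For each $j$, these functions sum to $1$ on $X$. The balls $B(x,2^{1-j})$, $x\in X_j$, have bounded overlap. Thus each $f_j\theta_{x,j}$ is an atom, and
$$f=\sum_{(x,j)}f_j\theta_{x,j}\quad\text{on }X,\tag{3.4}$$
with absolute convergence.

Call a node $(x,j)$ *crowded* if some $y\in X$ satisfies $2^{-j}\le\|x-y\|_2<2^{2-j}$. In that case, a point $y'\in X_j$ nearest to $y$ satisfies $0<\|x-y'\|_2<5\cdot2^{-j}$. So $x$ or $y'$ belongs to $X_j\setminus X_{j-3}$. A given data point belongs to this difference for three values of $j$, and it is within $5\cdot2^{-j}$ of at most $C$ points of $X_j$. There are therefore at most $Cn$ crowded nodes. We keep their terms in (3.4).

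For each $x$, split the levels $j$ at which $(x,j)$ is an uncrowded node into maximal runs $a\le j\le b$, allowing $b=\infty$. The total number of runs is at most $n$ plus the number of crowded nodes. On such a run, no data point $y\ne x$ satisfies $2^{-b}\le\|x-y\|_2<2^{2-a}$. Hence $\theta_{x,j}=\chi_{x,j}$ throughout the run, and all of these cutoffs agree on $X$.

Let $T_j$ be the first-order Taylor polynomial of $f_j$ at $x$. On $X$, we then have
$$\sum_{j=a}^bf_j\theta_{x,j}=\chi_{x,a}\sum_{j=a}^bT_j+\chi_{x,b}\sum_{j=a}^b(f_j-T_j).\tag{3.5}$$
If $b=\infty$, the last term is omitted, since $x$ is then the only data point in the support of the cutoffs.

Because $s>1$, the affine function $\sum_jT_j$ has value $O(2^{-as})$ at $x$ and gradient $O(2^{a(1-s)})$. The first term on the right of (3.5) is thus an atom at $(x,a)$. Because $s<2$, the derivatives of $\sum_j(f_j-T_j)$ of order $l\ge2$ are $O(2^{b(l-s)})$. This sum and its gradient vanish at $x$, so the same bounds hold on $B(x,2^{1-b})$ for $l=0,1$. The second term is thus an atom at $(x,b)$.

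We have found a sum $g$ of at most $Cn$ atoms, with at most two per node, that equals $f$ on $X$. Let $g_j$ be the sum of the $n_j$ atoms at level $j$. Bounded overlap gives
$$\|g_j\|_{(t)}\le C\sqrt{n_j}\,2^{j(t-\sigma)}$$
for $t=0$ and $t=d+3$. The bound extends to all $t$ in between by interpolation. For $j\le k$, it follows that
$$|\langle g_j,g_k\rangle_{(\sigma)}|\le\|g_j\|_{(\sigma+1)}\|g_k\|_{(\sigma-1)}\le C2^{j-k}\sqrt{n_jn_k}.$$
Summing over $j$ and $k$ yields $\|g\|_{(\sigma)}^2\le C\sum_jn_j\le Cn$. ∎

## 4. Training loss

### 4.1. A width bound with no eigenvalue

**Theorem 4.1.** *Let $d\ge3$, $1<s<2$, $\gamma_0\in C^\infty(\mathbb R)$, and $\eta>0$. Let $\gamma$ be the Lipschitz activation function of Proposition 3.3. There are constants $c,C>0$, depending only on $d,s,\gamma_0,\eta$, such that for any $n\ge2$ distinct points on $\mathbb S^{d-1}$,*
$$\lambda_{\min}(H)\ge cq^{2s}\qquad\text{and}\qquad\max_{w\in\mathbb S^{d-1}}\tau(w)\le Cn.$$
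*Consequently, if $0<\epsilon,\delta<1$ and*
$$m\ge3C\epsilon^{-2}\,n\log(2n/\delta),$$
*then $(1-\epsilon)H\preceq\widehat H\preceq(1+\epsilon)H$ with probability at least $1-\delta$. In particular, $n\le m_\gamma(n)=O(n\log n)$.*

*Proof.* Given $v$, take $g=\sum_iv_i\chi(4(\cdot-x_i)/q)$. The summands have disjoint supports, so $g(x_i)=v_i$. Scaling and interpolation give $\|g\|_{(\sigma)}\le Cq^{-s}\|v\|_2$. By (3.3),
$$\|v\|_2^4\le Cq^{-2s}\|v\|_2^2\,v^THv,$$
which is the eigenvalue bound.

Next, apply Lemma 3.4 to $f(x)=\gamma(x^Tw)$, and insert the resulting $g$ into (3.3). This gives $(v^Tz(w))^2\le Cn\,v^THv$ for all $v$. By (2.2), $\tau(w)\le Cn$. Lemma 2.2 with $u=H^{-1/2}z(w)$ completes the proof. ∎

The activation is chosen before $n$ and the data. It can be strictly increasing, by taking $\gamma_0(t)=t$ and $\eta<1$. It can also be arbitrarily close to swish in Lipschitz norm.

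**Remark 2.** If $\gamma$ is any $L$-Lipschitz function, testing $H$ on the closest pair of points gives $\lambda_{\min}(H)\le L^2q^2/(2d)$. The exponent $2s$ can thus be brought arbitrarily close to the best possible for Lipschitz activations. Also, $q=O(n^{-1/(d-1)})$ on every data set. So for any fixed dimension and non-zero Lipschitz activation, the sufficient width in [5] is always at least of order $n^{1+2/(d-1)}\log n$. Theorem 4.1 improves on this order even for well-separated data.

### 4.2. Convergence of gradient descent

**Corollary 4.2.** *In the setting of Theorem 4.1, let $m\ge12Cn\log(2n/\delta)$. With probability at least $1-\delta$, the following holds for all labels $y\in\mathbb R^n$. Gradient descent on*
$$\tfrac12\big\|m^{-1/2}\gamma(X^TW)\alpha-y\big\|_2^2,$$
*started at zero with step size $1/\lambda_{\max}(\widehat H)$, converges to a solution with zero loss and $\|\alpha\|_2^2\le2y^TH^{-1}y$. After $k$ steps, the residual has norm at most $\exp(-c'kq^{2s}/n)\|y\|_2$, where $c'>0$ depends only on $d,s,\gamma_0,\eta$.*

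*Proof.* Take $\epsilon=1/2$ in Theorem 4.1. Each step multiplies the residual by $I-\widehat H/\lambda_{\max}(\widehat H)$. Since $\lambda_{\max}(H)\le n\|\gamma\|_\infty^2$, the condition number of $\widehat H$ is $O(nq^{-2s})$, which gives the rate. The iterates stay in the row space of $\gamma(X^TW)$, so they converge to the least-norm solution (see also [5, Sect. 4.2]). Its squared norm is $y^T\widehat H^{-1}y\le2y^TH^{-1}y$. ∎

## 5. Conclusions

In each fixed dimension $d\ge3$, a suitable Lipschitz activation removes the factor $1/\lambda_{\min}(H)$ from the width bound of [5]. For $d\ge5$, no non-polynomial, almost everywhere smooth activation achieves $\widehat H\succeq H/2$ on all data sets at a comparable width. Two questions remain open. We do not know whether some activation with $H\succ0$ on all data sets has uniform width $O(n)$. We also do not know whether a Lipschitz activation can match the dimension-free bound that Appendix A proves for a Hölder one.

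## Appendix A. Bounds for Gaussian weights

We now take $w\sim\mathcal N(0,I_d)$ and define $H$, $\widehat H$, $\tau$, and $m_\gamma$ accordingly. The data are still distinct unit vectors.

### A.1. Failure of piecewise smooth activation functions

**Theorem A.1** (Analog of Theorem 3.2). *Let $\gamma\colon\mathbb R\to\mathbb R$ be almost everywhere smooth, square integrable for the standard Gaussian measure, and not a polynomial. Then $m_\gamma(n)\ge\frac14e^{(n-1)/128}$ for $n\ge2$.*

*Proof.* Repeat the proof of Theorem 3.2 with Hermite polynomials of total degree $k$ in place of spherical harmonics. Case 1 is unchanged.

The degree $k$ part of $\gamma(\rho\cos\varphi)$ now has inner product $a_k^2\cos^k\theta$ with its rotation, where $a_k$ is the normalized Hermite coefficient. Thus $\pi_k(k-2j)=2^{-k}\binom kj$. The recurrence in Lemma 3.1 holds with $U(\ell)=k-\ell$ and $D(\ell)=k+\ell$. Since $D-U=2\ell$, and $D\ge k$ for $\ell\ge0$, the same argument gives
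$$\sum_{|\ell|\ge r}k\,\pi_k(\ell)Q(\ell)^2\le\frac2r\sum_\ell\pi_k(\ell)V(\ell)^2.$$
The Gaussian Dirichlet form has eigenvalue $k$ in degree $k$. In Case 2, we therefore obtain
$$\mathbb E_w\big[\rho^{-2}|\partial_\varphi g|^2\big]\le\|\nabla g\|^2\le\frac2r\|\partial_\varphi g\|^2.$$
At most $1/16$ of the squared norm of $\partial_\varphi g$ lies outside $A=\{\rho^2\ge r/32\}$, and $\Pr(A)=e^{-r/64}$. As before, $m_\gamma(n)\ge1/(4\Pr(A))$. ∎

### A.2. The Weierstrass activation function

Fix $0<s<1$, and define
$$\gamma_s(t)=\sum_{j\ge0}2^{-js}\big(\cos(2^jt)+\sin(2^jt)\big).$$
This function is bounded. Splitting the sum where $2^j|t-t'|$ crosses $1$ shows that it is $s$-Hölder. From here on, constants depend only on $s$.

**Theorem A.2** (Analog of Theorem 4.1). *Use the activation $\gamma_s$ with Gaussian weights. For any $n\ge3$ distinct unit vectors in any dimension, $\lambda_{\min}(H)\ge c(q^2/\log n)^s$. Moreover, if $0<\delta<1$ and*
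$$m\ge Cn(\log n)^{3s}\log(n/\delta),$$
*then $\widehat H\succeq H/2$ with probability at least $1-\delta$.*

We begin with $H$. For unit vectors $x,x'$ and $a,b>0$,
$$\mathbb E_w\big[(\cos ax^Tw+\sin ax^Tw)(\cos bx'^Tw+\sin bx'^Tw)\big]=e^{-(a^2+b^2)/2}e^{ab\,x^Tx'}.$$
This is a positive semi-definite kernel, as its power series shows. Discarding the terms with $a\ne b$ gives
$$H\succeq\sum_{j\ge0}4^{-js}G_j,\qquad (G_j)_{ik}=e^{-4^j\|x_i-x_k\|_2^2/2}.\tag{A.1}$$
For the least $j\ge0$ with $4^jq^2\ge2\log(2n)$, diagonal dominance gives $G_j\succeq I/2$. This proves the eigenvalue bound.

The bounded overlap used in Lemma 3.4 depends on $d$. We replace it by a rank estimate, using the tensor-square idea behind Vybíral's variant of the Schur product theorem [18]. For $y\in\mathbb R^n$, let
$$|y|_s=\max\Big\{\max_i|y_i|,\ \max_{i\ne k}\frac{|y_i-y_k|}{\|x_i-x_k\|_2^s}\Big\}.$$

**Lemma A.3.** *For $n\ge3$ and all $y\in\mathbb R^n$, we have $y^TH^{-1}y\le Cn(\log n)^{2s}|y|_s^2$.*

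*Proof.* Given $|y|_s\le1$, it suffices to find $g\in\mathbb R^n$ with
$$|y-g|_s\le\tfrac12,\qquad g^TH^{-1}g\le Cn(\log n)^{2s}.\tag{A.2}$$
Indeed, applying this to successive residuals writes $y$ as a series whose terms decay geometrically in the norm defined by $H^{-1}$.

*Decomposition into scales.* Define the seminorm
$$\|u\|_X=\max_{i\ne k}\frac{|u^T(x_i-x_k)|}{\|x_i-x_k\|_2}.$$
It agrees with the Euclidean norm on differences of data points. A union bound gives
$$\Pr\{\|w\|_X>R\}\le2n^2e^{-R^2/2},\qquad\mathbb E_w\|w\|_X^4\le C\log^2n.\tag{A.3}$$
The function $f(u)=\min\{1,\min_i(y_i+\|u-x_i\|_X^s)\}$ extends $y$ to $\mathbb R^d$. It satisfies $|f|\le1$ and $|f(u)-f(u')|\le\|u-u'\|_X^s$.

Let $P_j$ be convolution with $\mathcal N(0,\frac124^{-j}I)$, so that $P_{j-1}=P_j^4$. Put $F_0=f$ and $F_j=f-P_j^3f$ for $j\ge1$. Telescoping and (A.3) give
$$f=\sum_{j\ge0}P_jF_j,\qquad\|F_j\|_\infty\le A2^{-js},\qquad A=C(\log n)^{s/2}\ge1.$$

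*Compression of each scale.* At level $j$, let $\phi_x\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x,\frac124^{-j}I)$. These unit vectors satisfy
$$\langle\phi_{x_i},\phi_{x_k}\rangle^2=(G_j)_{ik},\qquad\|\phi_x-\phi_{x'}\|\le2^j\|x-x'\|_2,\qquad P_jF_j(x)=\langle\phi_x,F_j\phi_x\rangle,$$
where $F_j$ acts by multiplication. For a set $Y_j\subseteq X$ to be chosen, let $\Pi_j$ be the orthogonal projection onto the span of $\{\phi_x:x\in Y_j\}$. Define
$$T_j=\Pi_jF_j\Pi_j,\qquad g_j(x)=\langle\phi_x,T_j\phi_x\rangle,\qquad g=\sum_jg_j|_X.$$
The operator $T_j$ has rank at most $|Y_j|$, so its Hilbert–Schmidt norm is at most $A2^{-js}|Y_j|^{1/2}$. The operator $\sum_iv_i\phi_{x_i}\otimes\phi_{x_i}$ has Hilbert–Schmidt norm $(v^TG_jv)^{1/2}$. Hence
$$\Big|\sum_iv_ig_j(x_i)\Big|\le A|Y_j|^{1/2}\big(4^{-js}v^TG_jv\big)^{1/2}.$$
Summing over $j$ with the Cauchy–Schwarz inequality and (A.1), we get
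$$g^TH^{-1}g\le A^2\sum_j|Y_j|.\tag{A.4}$$
The error $e_j(x)=\langle\phi_x,(F_j-T_j)\phi_x\rangle$ vanishes on $Y_j$ and satisfies
$$|e_j(x)|\le2A2^{-js},\qquad|e_j(x)-e_j(x')|\le4A2^{j(1-s)}\|x-x'\|_2.\tag{A.5}$$
On $X$, we have $y-g=\sum_je_j$.

*Choice of the sets.* Use the nested sets $X_j$ of Section 3.2.2, and let $M\ge1$ be an integer. For $j\le M$, take $Y_j=X$. For $j>M$, let $Y_j$ consist of the points of $X_{j+2M}$ that have another point of $X_{j+2M}$ within distance $2^{M+1-j}$.

For $j>M$, a point of $Y_j\cap X_{j-M-3}$ has such a neighbor outside $X_{j-M-3}$, and distinct points have distinct neighbors. Both facts follow from the separation of $X_{j-M-3}$. Thus $|Y_j|\le2|X_{j+2M}\setminus X_{j-M-3}|$. Each data point lies in at most $3M+3$ of these differences, so
$$\sum_j|Y_j|\le7(M+1)n.\tag{A.6}$$

*The error.* Since $e_j$ vanishes on $X$ for $j\le M$, the entries of $y-g$ are at most $CA2^{-Ms}$ in magnitude. Now take $x,x'\in X$ at distance $r>0$, and split $\sum_{j>M}|e_j(x)-e_j(x')|$ into three ranges.

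- The levels with $2^jr<2^{-M}$ contribute at most $CA2^{-M(1-s)}r^s$, by the second bound in (A.5).
- The levels with $2^jr>2^M$ contribute at most $CA2^{-Ms}r^s$, by the first bound in (A.5).
- At each remaining level, points of $X_{j+2M}$ nearest to $x$ and $x'$ are distinct and within $2r\le2^{M+1-j}$ of each other. Both therefore lie in $Y_j$, so $|e_j(x)|$ and $|e_j(x')|$ are at most $4A2^{-js-2M}$. As $2^{-j}\le2^Mr$, these levels contribute at most $CA2^{-M}r^s$.

Altogether, $|y-g|_s\le CA2^{-M\min\{s,1-s\}}$. This is at most $1/2$ for some $M\le C\log(2A)\le C(\log n)^s$. Together with (A.4) and (A.6), this proves (A.2). ∎

*Proof of Theorem A.2.* Only the width bound remains. Since $\gamma_s$ is bounded and $s$-Hölder, $|z(w)|_s\le C(1+\|w\|_X)^s$. Lemma A.3 gives
$$\tau(w)\le Cn(\log n)^{2s}(1+\|w\|_X)^{2s}.$$
By (A.3) and the Cauchy–Schwarz inequality, we can choose $R=C\sqrt{\log n}$ so that $\mathbb E_w[\tau(w)\mathbf 1_{\{\|w\|_X>R\}}]\le1/4$. The vector $u=H^{-1/2}z(w)\mathbf 1_{\{\|w\|_X\le R\}}$ then satisfies
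$$\mathbb E_w[uu^T]\succeq\tfrac34I,\qquad\|u\|_2^2\le Cn(\log n)^{3s}.$$
Since $H^{-1/2}\widehat HH^{-1/2}\succeq m^{-1}\sum_iu_iu_i^T$, Lemma 2.2 with $a=3/4$ and $\epsilon=1/3$ gives the result. ∎
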